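# Sharp rates for model selection over hierarchies of contextual bandit policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits whose optimal policy lies in an unknown member $\Pi_k$ of a nested hierarchy, where $k$ measures complexity. If $k$ is known, regret of order $\sqrt{kT}$ is achievable. If it is not, general methods give $k\sqrt T$.

We determine the optimal exponent of $k$ for every hierarchy closed under Boolean composition. Suppose that policies of total complexity $k$ can tell apart about $k^\delta$ contexts. Then the optimal adaptive rate is
$$k^{\min(\delta,2)/2}\sqrt T .$$
Model selection is therefore free exactly when $\delta=1$, and it has the worst possible price exactly when $\delta\ge2$. Under regular growth we also find the whole Pareto frontier, up to logarithmic factors.

The upper bound does not require closure. It follows from a finite-sample oracle inequality for arbitrary black-box base algorithms.

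## 1 Introduction

In a contextual bandit problem, an agent repeatedly observes a context, takes one of $K$ actions, and sees the reward of that action alone. An algorithm designed for a small policy class learns quickly but may miss the optimal policy. One designed for a large class pays for exploration that may be unnecessary. Model selection asks for a single procedure that does about as well as the right choice.

Bibaut, Chambaz and van der Laan (2020) propose a master algorithm that matches the rate in $T$ of the best base algorithm. Their constants depend on the environment, in particular on the gap in value between the classes. They ask for guarantees closer to the oracle inequalities of cross-validation. Foster, Krishnamurthy and Luo (2020) ask the corresponding uniform question. For nested classes of complexity $k=1,2,\dots$, can one algorithm have regret $\sqrt{kT}$ for every $k$, or at least $k^{1-\alpha}T^\alpha$ for some $\alpha<1$?

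Earlier work on these questions is of two kinds.

The first kind treats general classes. Corralling (Agarwal et al., 2017; Pacchiano et al., 2020) gives regret of order $B+kT/B$ for any chosen $B\ge\sqrt T$. Data-driven balancing likewise pays the square of the best regret coefficient (Dann et al., 2024). Marinov and Zimmert (2021) construct classes for which this trade-off is tight against adaptive adversaries, and for proper algorithms in stochastic environments. They also show that no algorithm meets the request of Foster et al. for all hierarchies.

The second kind uses special structure. Examples are linear rewards (Foster et al., 2019; Muthukumar and Krishnamurthy, 2022) and conditions on the misspecification of the smaller classes (Ghosh et al., 2021; Krishnamurthy et al., 2021). Zhang (2026) recently obtained regret $\widetilde O(\sqrt{kT})$ against an unknown number $k$ of switches in time, for an oblivious adversary.

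These results do not say what model selection costs for a given hierarchy. We answer this for all hierarchies closed under Boolean composition, such as circuits and threshold networks. The answer depends on one combinatorial exponent. To our knowledge, both the characterization and its rates strictly between $\sqrt{kT}$ and $k\sqrt T$ are new.

Our master does not compare base algorithms with each other. It estimates the regret of the running algorithm directly, by trying other actions on a few small, randomly chosen groups of contexts. It moves on when these trials show that the regret exceeds a budget.

Several ingredients have precedents. Random trials on dyadic *time* intervals appear in Auer et al. (2019), Wei and Luo (2021) and Zhang (2026). Our groups of contexts come from the low-crossing matchings of Chazelle and Welzl (1989), extended to new contexts by a leave-one-out argument as in Haussler et al. (1994). The analysis uses a construction modelled on Frostman's lemma. The lower bound combines moment matching for positivity testing (Juditsky and Nemirovski, 2002), a pair of distributions related to Špalek (2008), and polynomial hashing (Wegman and Carter, 1981).

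Section 2 gives the setting and Section 3 the algorithm. Section 4 states the guarantees, and Section 5 computes the rates for several hierarchies. The proofs are in the appendices.

## 2 Problem setting

### 2.1 Environments and regret

The number of actions $K\ge2$ is fixed and the horizon $T\ge2$ is known. Contexts are i.i.d. from an unknown law on $\mathcal X$. Given context $x$ and action $a$, the reward is drawn from a fixed law on $[0,1]$ with mean $f(x,a)$. We assume the usual measurability conditions.

Let $f^*(x)=\max_a f(x,a)$. For a possibly randomized policy $\pi$, let $f(x,\pi)$ be its mean reward at $x$, and put
$$r(\pi)=E[f^*(X)-f(X,\pi)].$$
At its internal time $t$, an algorithm $\mathcal A$ proposes a policy $\pi_t$, which need not lie in any prescribed class. Its regret when run alone is
$$\mathrm{Reg}(\mathcal A)=E\sum_{t=1}^T r(\pi_t).$$

Put $\ell=\lceil\log_2(4KT)\rceil$. Constants $C,c>0$ depend only on $K$ and on the constants in the stated assumptions. We write $a\lesssim b$ if $a$ is at most $Cb$ times a fixed power of $\ell$. No constant depends on the environment.

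### 2.2 Hierarchies and rate adaptivity

A *hierarchy* is a sequence $\Pi_1\subseteq\Pi_2\subseteq\cdots$ of classes of deterministic policies, where $\Pi_1$ contains the constant policies.

**Assumption 1 (Size).** There is $c_0$ such that $\Pi_k$ has at most $(2m)^{c_0k}$ distinct restrictions to any $m$ contexts.

This holds if $\log|\Pi_k|$, or the VC or Natarajan dimension of $\Pi_k$, is $O(k)$.

The *regret profile* of an algorithm is
$$R(k)=\sup\{\mathrm{Reg}:\ \text{environments in which some }\pi\in\Pi_k\text{ has }r(\pi)=0\}.$$
This is the setting of minimax adaptivity in Bibaut et al. (2020). It restricts the optimal policy and places no model on the rewards.

**Definition 1 (Adaptation exponent).** Let $\gamma^*$ be the infimum of the $\gamma\ge0$ with the following property. For some $C$ and every $T$, there is an algorithm with $R(k)\le C\ell^Ck^\gamma\sqrt T$ for all $k$.

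### 2.3 The density of a hierarchy

**Definition 2 (Density).** Consider policies $\pi_1\in\Pi_{k_1},\dots,\pi_m\in\Pi_{k_m}$ with $k_1+\dots+k_m\le k$. Let $\Gamma(k)$ be the largest number of values that $x\mapsto(\pi_1(x),\dots,\pi_m(x))$ can take over all such choices. The *density* of the hierarchy is
$$\delta=\limsup_{k\to\infty}\frac{\log\Gamma(k)}{\log k}.$$

This is a weighted form of the dual VC density (Assouad, 1983). If $\Pi_k$ shatters $\Omega(k)$ points, then $O(\log k)$ of its members tell those points apart, so $\delta\ge1$. We assume $\delta\ge1$ throughout.

## 3 Algorithm description

In this section Assumption 1 holds, and
$$\Gamma(k)\le Ak^d\quad\text{for all }k,\text{ where }A\ge1\text{ and }d\in[1,2].\tag{1}$$
Put $\tau=40\ell$. A policy *separates* two contexts if it takes different actions on them.

**Lemma 1 (Matching).** Let $u\le2T$ be even. Every list of $u$ contexts has a perfect matching in which, for every $k$, each $\pi\in\Pi_k$ separates at most $C\ell^3ku^{1-1/d}$ pairs.

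Fix one such matching for each list.

**The tree.** Let $n\in\{2,4,8,\dots\}$. From $2n$ past contexts we build a binary tree with $N=2n$ leaves.

1. Call the first $n-1$ contexts *anchors*. To assign a context $x$ to an anchor, put the anchors and $x$ in a fresh uniformly random order and take the partner of $x$ in the matching of that list.
2. Assign the other $n+1$ contexts in this way. An anchor that receives $m$ of them gets $m+1$ leaves, each carrying that anchor.
3. Match the leaves according to the contexts they carry. Give each pair a parent that carries the context of its first child. Repeat until one node remains.

To *route* a new context, assign it to an anchor and choose one of that anchor's leaves uniformly. We identify a node $v$ with its set of leaves and write $|v|$ for their number. Heights lie in $\{0,\dots,\ell-1\}$.

**Pilots.** A pilot is a pair $(v,a)$ of a node and an action. It keeps its own score $S(w)$, initially zero, for each node $w\subseteq v$.

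In a *trial*, the pilot tosses a fair coin. On heads it plays $a$ and sets $Z=Y$, where $Y$ is the reward. On tails it follows the base policy and sets $Z=-Y$. It then adds $Z$ to $S(w)$ for every $w\subseteq v$ that contains the current leaf.

A node $w$ *closes* permanently once $S(w)\le-2\tau\sqrt{|w|}$. A leaf of $v$ is *active* if it lies in no closed node. The pilot has *succeeded* once $S(v)$ has reached $2\tau\sqrt{|v|}$.

> **Algorithm 1: supervised run of $\mathcal A$ with budget $B$**
>
> Start $\mathcal A$ afresh. For steps $t=1,2,\dots$:
>
> 1. If $t=n\in\{2,4,8,\dots\}$, begin *period $n$*. Discard all pilots and build the tree from the first $2n$ contexts of the run. Launch each pilot $(v,a)$ independently with probability $\sqrt{|v|/N}$.
> 2. Play one round with the policy $\pi_t$ proposed by $\mathcal A$, and pass the observation to $\mathcal A$.
> 3. For each height $h<\ell$ and each action $a$, play one further round. If its context is routed to an active leaf of a launched pilot $(v,a)$ with $v$ of height $h$, the round is a trial of that pilot. Otherwise follow $\pi_t$.
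> 4. If at least $M=\tau+KB/\sqrt N$ pilots of this period have succeeded, raise an *alarm* and stop.

There are no pilots at $t=1$. Each step takes $1+K\ell$ rounds, so $2n$ contexts are available when period $n$ begins.

**The master.** Given base algorithms $\mathcal A(1),\dots,\mathcal A(J)$, the master $\mathcal M$ goes through the budgets $B=1,2,4,\dots,2^{\lceil\log_2T\rceil}$. For each budget it makes a supervised run of each base algorithm in turn. If all runs end in alarms, it plays arbitrarily. It stops after $T$ rounds in total.

## 4 Regret guarantees and matching lower bounds

The lower bounds require that the hierarchy can combine its own policies.

**Assumption 2 (Closure).** There is $c_1$ such that the following holds. Take policies $\pi_i\in\Pi_{k_i}$ and a Boolean circuit with $s$ gates of fan-in two, whose inputs are constants and bits $1\{\pi_i(x)=a\}$. The policy that plays action 2 when the output is one, and action 1 otherwise, lies in $\Pi_{\lceil c_1(s+\sum_ik_i)\rceil}$.

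Our main result is the following.

**Theorem 1 (The price of model selection).** Let $\bar\delta=\min(\delta,2)$, and suppose that Assumption 1 holds.

(a) We have $\gamma^*\le\bar\delta/2$. Under Assumption 2,
$$\gamma^*=\bar\delta/2 .$$

(b) Suppose that Assumption 2 holds and that $\min\{\Gamma(k),k^2\}$ is within constant factors of $k^{\bar\delta}$. For $B\in[\sqrt T,T]$ define
$$\Psi_B(k)=B+\min\Big\{T,\ k^{\bar\delta/2}\sqrt T,\ \frac{kT}{B}\Big\}.$$
For each such $B$, some algorithm has $R(k)\lesssim\Psi_B(k)$ for all $k$. Conversely, for each algorithm there is such a $B$ with $\Psi_B(k)\lesssim R(k)$ for all $k$.

**Corollary 1 (When model selection is free).** Under Assumptions 1 and 2, the following are equivalent.

1. $\delta=1$.
2. $\gamma^*=1/2$.
3. For some $\alpha\in[1/2,1)$ and every $\epsilon>0$, there are algorithms with $R(k)\le C_\epsilon k^{1-\alpha}T^{\alpha+\epsilon}$ for all $k$ and $T$.
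4. For every $\epsilon>0$, any $m$ contexts can be ordered so that, for every $k$, each $\pi\in\Pi_k$ changes action at most $C_\epsilon km^\epsilon$ times along the order.

For closed hierarchies, the strong and weak rates requested by Foster et al. (2020) are thus equivalent at the level of exponents. They are attainable only when the hierarchy becomes a switching problem after the contexts are reordered.

Theorem 1 rests on two finite-sample results.

**Theorem 2 (Oracle inequality).** Suppose that Assumption 1 and (1) hold, and let
$$\mathrm{Err}=\inf_{k\ge1,\ \pi\in\Pi_k}\big\{T\,r(\pi)+k^{d/2}\sqrt T\big\}.$$
The following hold in every environment.

(a) A supervised run of any $\mathcal A$ with budget $B$ raises an alarm with probability at most $\mathrm{Reg}(\mathcal A)/B+(8T)^{-2}$. Its expected regret is
$$\lesssim\min\{\mathrm{Reg}(\mathcal A)+\sqrt T,\ B+\mathrm{Err}\}.$$

(b) For arbitrary base algorithms,
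$$\mathrm{Reg}(\mathcal M)\lesssim J\Big(\min_{j\le J}\mathrm{Reg}(\mathcal A(j))+\mathrm{Err}\Big).$$

**Theorem 3 (Lower bound).** Under Assumption 2, every algorithm satisfies, for all $k$ and $T$,
$$R(\lceil Ck\ell^3\rceil)\ge c\,\ell^{-6}\min\Big\{T,\ \sqrt{\Gamma(k)T},\ \frac{kT}{R(1)}\Big\}.$$

**Remark 1.** Theorem 3 covers improper algorithms, and it holds even when the context law is known.

### 4.1 Comments on the nature of the results

Theorem 2(b) compares the master with the actual expected regret of the best base algorithm in the environment at hand. It needs no putative regret bounds, no concentration assumption on the base algorithms, and no realizability. It is an oracle inequality of the type discussed by Bibaut et al. (2020), although its leading factor is $J$ times a power of $\log T$ rather than $1+\epsilon$.

Its remainder cannot be reduced. By Lemma 2 below, $O(\log T)$ base algorithms suffice to make the minimum $\lesssim\sqrt{kT}$ whenever $\Pi_k$ contains an optimal policy. For a closed hierarchy with $1<\delta\le2$, a remainder $k^\gamma\sqrt T$ with $\gamma<\delta/2$ would therefore contradict Theorem 1.

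## 5 Rates for some hierarchies

We take $K=2$ and state rates up to logarithmic factors, for $B=\sqrt T$. Each example satisfies Assumptions 1 and 2.

**Intervals.** Let $\Pi_k$ contain the policies on $\mathbb R$ that are constant on each piece of a partition into at most $k$ intervals. Then $\Gamma(k)\asymp k$, and the rate is $\sqrt{kT}$.

**Threshold networks.** Let $\Pi_k$ contain the feedforward threshold networks on $\mathbb R^p$ with at most $k$ connections, in which only the first layer reads the input. For fixed $p$, Assumption 1 follows from Baum and Haussler (1989). Counting the cells of a hyperplane arrangement gives $\Gamma(k)\asymp k^p$. The rate is $\sqrt{kT}$ for $p=1$ and $k\sqrt T$ for every $p\ge2$.

**Pairs from a sparse relation.** Let the contexts be the edges of an infinite graph, for instance admissible user–item pairs. Let $\Pi_k$ contain the circuits with at most $k$ gates and inputs, where each input asks whether a given vertex is an endpoint. If $e(k)$ is the largest number of edges spanned by $k$ vertices, then
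$$e(k)\le\Gamma(k)\le1+k+e(k).$$

- For the point–line incidence graph of the real plane, $e(k)\asymp k^{4/3}$ (Szemerédi and Trotter, 1983). The rate is $k^{2/3}\sqrt T$.
- For the disjoint union of the incidence graphs of the finite projective planes, $e(k)\asymp k^{3/2}$. The rate is $k^{3/4}\sqrt T$.

## 6 Discussion

With $k$ known, regret is governed by the number of policies in $\Pi_k$. With $k$ unknown, it is also governed by the number of contexts that these policies can tell apart. For closed hierarchies the second quantity determines the price of adaptation.

The results have limits. We have not optimized the logarithmic factors, and the algorithm is not computationally efficient in general. For hierarchies that are not closed, we prove only the upper bound. Without realizability, Theorem 2 multiplies the approximation error by its leading factor, so it does not give sharp agnostic regret against each class. Finally, the lower bound uses complicated reward functions with a simple optimal policy. It does not apply to selection among well-specified reward models.

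## Broader impact

This work is theoretical. The master concentrates its experiments on small, randomly chosen subpopulations. In clinical or social applications, this uneven burden would need attention beyond total regret.

## A Proof of Theorem 1 and Corollary 1

We first record the known trade-off, using the covering device of Beygelzimer et al. (2011).

**Lemma 2.** Under Assumption 1 there is $C_1$ such that, for each $B\in[\sqrt T,T]$, some algorithm $\mathcal A_B$ has $R(k)\le C_1\ell(B+kT/B)$ for all $k$.

*Proof.* We may assume $k\le T$. Play arbitrarily for $m=\lceil B\rceil$ rounds. For each $k\le T$, keep one member of $\Pi_k$ per restriction to the observed contexts, and give it prior weight at least $T^{-1}(2m)^{-c_0k}$.

Fix an optimal $\pi\in\Pi_k$ and $\epsilon\ge8/m$. By the double sampling bound (Blumer et al., 1989), the probability that some member of $\Pi_k$ agrees with $\pi$ on the sample but differs from it on mass more than $\epsilon$ is at most $2(4m)^{c_0k}2^{-\epsilon m/2}$. Hence the policy $\pi'$ kept in place of $\pi$ has $E\,r(\pi')\le Ck\ell/m$.

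Now run Exp4 on losses with this prior and learning rate $\eta=B/T$. Its expected regret against a policy of prior weight $w$ is at most $\eta^{-1}\log(1/w)+\eta KT/2$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012). Adding the three contributions proves the lemma. ∎

**Lemma 3.** Under Assumption 1 and (1), for each $B\in[\sqrt T,T]$ some algorithm has
$$R(k)\lesssim B+\min\{k^{d/2}\sqrt T,\ kT/B\}\quad\text{for all }k.$$

*Proof.* Let $B_i=2^iB$. Stage $i=0,1,\dots$ is a supervised run of $\mathcal A_{B_i}$ with budget $8C_1\ell B_i$. At the first stage with $B_i>T$, play arbitrarily until the end.

Suppose $\Pi_k$ contains an optimal policy, and let $G$ be the minimum in the statement. By Theorem 2(a) and Lemma 2, stage $i$ costs $\lesssim B_i+G$ given that it is reached.

Let $i_0$ be the first index with $B_{i_0}\ge\sqrt{kT}$. For supervised stages $i\ge i_0$ we have $\mathrm{Reg}(\mathcal A_{B_i})\le2C_1\ell B_i$, so the alarm probability is at most $1/3$. Stage $i\ge i_0$ is therefore reached with probability at most $3^{-(i-i_0)}$.

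There are at most $\ell$ stages, so the total is $\lesssim B_{i_0}+G$. Finally, $B_{i_0}\le B+2\sqrt{kT}$ and $\sqrt{kT}\le B+G$. ∎

*Proof of Theorem 1.* (a) Take $B=\sqrt T$. If $\delta\ge2$, Lemma 2 gives $\gamma^*\le1$. Otherwise (1) holds for every $d\in(\delta,2]$, and Lemma 3 gives $\gamma^*\le\delta/2$.

Now suppose Assumption 2 holds and some $\gamma<\bar\delta/2$ has the property in Definition 1. Choose $d\in(2\gamma,\bar\delta)$. Infinitely many $k$ satisfy $\Gamma(k)\ge k^d$. For these, take $T=k^2$. Theorem 3 gives
$$R(\lceil Ck\ell^3\rceil)\ge k^{d/2-o(1)}\sqrt T,$$
whereas Definition 1 bounds the left side by $k^{\gamma+o(1)}\sqrt T$. This is a contradiction.

(b) The upper bound follows from $R(k)\le T$ together with Lemma 3 if $\bar\delta<2$, or Lemma 2 if $\bar\delta=2$.

For the converse, take $B=\max\{R(1),\sqrt T\}$. The two-armed bandit lower bound gives $R(1)\ge c\sqrt T$ (Auer et al., 2002), so $R(k)\ge cB$ for all $k$. This suffices when $k\le2C\ell^3$. For larger $k$, apply Theorem 3 with $\lfloor k/(2C\ell^3)\rfloor$ in place of $k$. ∎

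*Proof of Corollary 1.* Theorem 1 gives 1 ⇔ 2. Since only $k\le T$ matters, 2 implies 3 with $\alpha=1/2$.

Suppose 3 holds and $\delta>1$. Choose $\beta\in(1,\delta)$ with $\alpha\beta<1$. Take $T=\lfloor k^\beta\rfloor$ along a sequence of $k$ with $\Gamma(k)\ge T$. For small $\epsilon$, statement 3 gives $R(1)=O(k)$, so Theorem 3 gives $R(\lceil Ck\ell^3\rceil)\ge T^{1-o(1)}$. But statement 3 bounds this by $T^{1+\epsilon+o(1)}(k/T)^{1-\alpha}$, which is polynomially smaller for small $\epsilon$. Hence 3 ⇒ 1.

Assume 1. Pad the $m$ contexts to a power of two, join them into a tree by repeated matchings, and order them as its leaves. Label each node with the action of $\pi$ at the context it carries. Every change of action occurs at an end of a node whose label differs from its parent's. By Lemma 1, for each $d\in(1,2]$ there are $O(km^{1-1/d}\log^4(2m))$ such nodes. This gives 4.

Assume 4. Order $\Gamma(k)$ contexts that are told apart by policies of total index at most $k$. Each consecutive pair is separated by one of these policies, so $\Gamma(k)-1\le C_\epsilon k\,\Gamma(k)^\epsilon$. This gives 1. ∎

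## B Proof of Theorem 2

We use two Chernoff bounds for a sum $V$ of independent Bernoulli variables:
$$P(V\le EV/2)\le e^{-EV/8},\qquad P(V\ge x)\le2^{-x}\ \text{ for }x\ge6EV.\tag{2}$$

### B.1 The tree

*Proof of Lemma 1.* We adapt the reweighting argument of Chazelle and Welzl. Identify policies with their restrictions to the list, and let $k$ range over $1,2,4,\dots,2^{\ell-1}$. This suffices, because $k$ can be rounded up and the claim is trivial for $k>u$.

Choose pairs one at a time. Let $s(\pi)$ count the chosen pairs that $\pi$ separates, and put
$$\Phi=\sum_k\frac1k\log\sum_{\pi\in\Pi_k}2^{s(\pi)}.$$
Initially $\Phi\le C\ell^2$ by Assumption 1. Let $\nu_k$ be the law on $\Pi_k$ proportional to $2^{s(\pi)}$, and let $\nu_k(e)$ be the probability that it separates the pair $e$. Choosing $e$ increases $\Phi$ by at most $\sum_k\nu_k(e)/k$.

Suppose $m\ge2$ entries are unmatched, and put $y=(m/2A)^{1/d}/\ell$. For each $k$, draw $\lfloor y/k\rfloor$ policies independently from $\nu_k$. Their total index is at most $y\ell$, so by (1) they jointly take fewer than $m$ values. Some unmatched pair is therefore always left unseparated.

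By the union bound, some fixed unmatched pair $e$ is left unseparated with probability at least $m^{-2}$. Then $\sum_k\lfloor y/k\rfloor\nu_k(e)\le2\log m$, and so
$$\sum_k\frac{\nu_k(e)}k\le\frac{2\log m+\ell}{y}\le C\ell^2m^{-1/d}.$$
Choose this pair. Summing over $m$ gives $\Phi\le C\ell^3u^{1-1/d}$ at the end. Every summand of $\Phi$ is nonnegative, so $s(\pi)\log2\le k\Phi$ for $\pi\in\Pi_k$. ∎

Fix $k$ and $\pi\in\Pi_k$. Since $d\le2$, a weighted geometric mean gives
$$\min\{u,ku^{1-1/d}\}\le u^{1-d/2}(ku^{1-1/d})^{d/2}=k^{d/2}\sqrt u.$$
Hence
$$\pi\text{ separates}\ \lesssim k^{d/2}\sqrt u\ \text{ pairs in the matching of any }u\text{ contexts}.\tag{3}$$

Consider the tree of period $n$. Let $\mathrm{lab}(v)$ be the action of $\pi$ at the context carried by $v$. Call a node a *flip* if its label differs from its parent's. Given the tree, let $I$ be the leaf of a fresh context $X$, and define
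$$c(i,a)=\tfrac12E\big[1\{I=i\}\,(f^*(X)-f(X,a))\big],$$
$$D(v)=n\sum_{i\in v}c(i,\mathrm{lab}(i))+4\tau\sum_{\text{flips }z\subsetneq v}\sqrt{|z|}.$$
If $w_1,\dots,w_m\subseteq v$ are disjoint nodes, then $\sum_jD(w_j)\le D(v)$. Write $D$ for the value at the root.

**Lemma 4.** With probability at least $1-e^{-4\ell}$, every leaf has probability at most $\tau/n$. Moreover,
$$E D\lesssim n\,r(\pi)+k^{d/2}\sqrt n.$$

*Proof.* Condition on the anchors. Consider an anchor with assignment probability $p$. If $p\le\tau/n$, its leaves satisfy the bound. Otherwise, by (2), it receives at least $np/2$ contexts except with probability $e^{-5\ell}$. Its leaves then have probability at most $2/n$. A union bound proves the first claim.

The randomly ordered list of the anchors and $X$ is i.i.d., and the position of $X$ is uniform and independent of this list. By (3), $\pi$ separates $X$ from its anchor with unconditional probability $\lesssim k^{d/2}/\sqrt n$. The first term of $D$ therefore has expectation $\lesssim n\,r(\pi)+k^{d/2}\sqrt n$.

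At a height with $u$ nodes, each node has $N/u$ leaves, and (3) bounds the number of flips. That height contributes $\lesssim k^{d/2}\sqrt N$ to the second term. There are at most $\ell$ heights. ∎

### B.2 One period

For the analysis, continue the run for $T$ steps regardless of alarms. The policies $(\pi_t)$ depend only on the first round of each step and on the randomness of $\mathcal A$.

Condition on all these policies and on everything before period $n$, including its tree. The launches and the other rounds of the period remain fresh. Put $\rho_t=\sum_{s=n}^t r(\pi_s)$.

**Lemma 5.** Suppose every leaf has probability at most $\tau/n$. With conditional probability at least $1-e^{-4\ell}$, the following hold in period $n$.

(i) There is no alarm at a step with $\rho_t\le B$.

(ii) There is an alarm no later than the first step, if any, at which
$$\rho_t\ge\Theta:=16\tau(2M+1)\sqrt N+64\ell D.$$

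*Proof.* Let
$$b_t(i)=\tfrac12E\big[1\{I=i\}\,(f^*(X)-f(X,\pi_t))\big]\ge0.$$
For a launched pilot $(v,a)$ and a node $w\subseteq v$, the compensator of $S(w)$ is
$$\bar S(w)=\sum_t\ \sum_{i\in w\text{ active at step }t}\big(b_t(i)-c(i,a)\big).$$
The martingale $S(w)-\bar S(w)$ has increments bounded by 2 and predictable variation at most $\tau|w|$. By Freedman's (1975) inequality, its absolute value ever exceeds $x=\tau\sqrt{|w|}$ with probability at most
$$2\exp\Big(-\frac{x^2}{2\tau|w|+4x/3}\Big)\le2e^{-12\ell}.$$
There are at most $4KT\ell$ triples $(v,a,w)$. Outside an event of probability $e^{-9\ell}$, we therefore have at all times
$$|S(w)-\bar S(w)|\le\tau\sqrt{|w|}.\tag{4}$$
The score of a closed node no longer changes, so $S(w)\ge-3\tau\sqrt{|w|}$ always. Under (4),
$$\bar S(w)\ge-4\tau\sqrt{|w|}.\tag{5}$$

**Proof of (i).** Let $b(i)$ be the sum of $b_t(i)$ over the steps of the period with $\rho_t\le B$. View $b$ as a measure on the leaves. It is fixed by the conditioning and has mass at most $B/2$.

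By (4), a pilot $(v,a)$ that succeeds during these steps has $b(v)\ge\tau\sqrt{|v|}$. Nodes of equal height are disjoint, so the expected number of launched pilots with this property is at most
$$\frac{K\ell B}{2\tau\sqrt N}\le\frac M6.$$
By (2), their number reaches $M$ with probability at most $2^{-\tau}$.

**Proof of (ii).** Let $t_0$ be the first step with $\rho_{t_0}\ge\Theta$. It is fixed by the conditioning. Now let $b=\sum_{t=n}^{t_0}b_t$, which has mass $\rho_{t_0}/2$.

*Step 1: assign the regret to nodes.* Visit the nodes from the leaves upward, keeping a residual measure that starts at $b$. If the residual mass of $v$ is at least $5\tau\sqrt{|v|}$, then *mark* $v$, let $\mu_v$ be the residual measure restricted to $v$, and set the residual to zero on $v$.

Each leaf has $b(i)\le\tau/2$, so no leaf is marked. For marked $v$,
$$\mu_v\le b,\qquad\mu_v(v)\ge5\tau\sqrt{|v|},\qquad\mu_v(w)\le5\tau\sqrt{|w|}\ \text{ for }w\subsetneq v.\tag{6}$$
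Applying the last inequality to the two children gives $\mu_v(v)\le8\tau\sqrt{|v|}$. The final residual has mass at most $5\tau\sqrt N$. Hence
$$\sum_{v\text{ marked}}\sqrt{|v|}\ge\frac{\rho_{t_0}}{16\tau}-\sqrt N.$$

Call a marked node *good* if $D(v)\le\tau\sqrt{|v|}/4$. At each height, the other marked nodes contribute at most $4D/\tau$ to this sum. By the choice of $\Theta$,
$$\sum_{v\text{ good}}\sqrt{|v|/N}\ge2M.\tag{7}$$

*Step 2: pilots at good nodes succeed.* Let $v$ be good, let $a=\mathrm{lab}(v)$, and suppose $(v,a)$ is launched. All scores below are taken at the end of step $t_0$.

Call the maximal flips strictly inside $v$ *holes*. Call a node $w\subseteq v$ a *core node* if it lies in no hole. Core nodes have label $a$, and each is a disjoint union of core leaves and of holes strictly inside it.

A core leaf $i$ has $\bar S(i)\ge-n\,c(i,a)$, and each hole satisfies (5). Thus $\bar S(w)\ge-D(w)$ for every core node $w$. If such a node is closed, (4) gives $\bar S(w)\le-\tau\sqrt{|w|}$, and so
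$$\tau\sqrt{|w|}\le D(w).\tag{8}$$
In particular, $v$ is not closed.

By (6), the holes have total $\mu_v$-mass at most $\frac54D(v)$. By (6) and (8), the maximal closed core nodes have total $\mu_v$-mass at most $5D(v)$. Every other leaf $i$ of $v$ is a core leaf that has been active throughout, so $\bar S(i)\ge\mu_v(i)-n\,c(i,a)$. Therefore
$$\bar S(v)\ge\mu_v(v)-\big(\tfrac54+5+1\big)D(v)\ge\big(5-\tfrac{29}{16}\big)\tau\sqrt{|v|}>3\tau\sqrt{|v|}.$$
By (4), the pilot has succeeded.

*Step 3: count.* By (7) and (2), at least $M$ of these pilots are launched, except with probability $e^{-\tau/4}$.

The three failure probabilities sum to at most $e^{-4\ell}$. ∎

### B.3 Conclusion

*Proof of Theorem 2(a).* There are at most $\ell$ periods. The events in Lemmas 4 and 5 hold in all of them except with probability $2\ell e^{-4\ell}\le(8T)^{-2}$. On these events, an alarm requires $\sum_{t\le T}r(\pi_t)>B$. Markov's inequality gives the bound on the alarm probability.

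Let $\sigma$ be the step of the first alarm, or $T$ if there is none. Put $Z=0$ in rounds that are not trials. Given the past, each round of step $t$ has expected regret $r(\pi_t)-E[Z\mid\text{past}]$. The expected regret up to step $\sigma$ is therefore
$$(1+K\ell)\,E\sum_{t\le\sigma}r(\pi_t)-E\sum Z.\tag{9}$$
Stopping earlier, at the master's horizon, can only lower the regret.

The sum of the $Z$ is the sum of the scores $S(v)$ of the launched pilots, and each score is at least $-3\tau\sqrt{|v|}$. The second term of (9) is thus at most
$$\sum_n\sum_{(v,a)}\sqrt{|v|/N}\cdot3\tau\sqrt{|v|}\le\sum_n3\tau K\ell\sqrt{2n}\lesssim\sqrt T.$$

The expectation in the first term of (9) is at most $\mathrm{Reg}(\mathcal A)$. By Lemma 5(ii), it is also at most $2+\sum_n(E\Theta+1)$. Lemma 4 gives
$$E\Theta\lesssim B+n\,r(\pi)+k^{d/2}\sqrt n.$$
Sum over the periods and take the infimum over $k$ and $\pi$. ∎

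*Proof of Theorem 2(b).* Each run uses fresh observations, so (a) applies conditionally on the past. Let $R_*=\min_j\mathrm{Reg}(\mathcal A(j))$.

Given that budget $2^i$ is reached, its runs cost $\lesssim J(2^i+\mathrm{Err})$. For $i\ge1$, it is reached only if the best base algorithm raised an alarm at budget $2^{i-1}$. This has probability at most $\min\{1,\ 2^{1-i}R_*+1/T\}$. Each of the at most $\ell$ budgets therefore contributes $\lesssim J(R_*+\mathrm{Err})$. The final arbitrary play contributes at most $R_*+1$. ∎

## C Proof of Theorem 3

**Lemma 6.** Suppose a randomized procedure makes at most $M$ adaptive queries. A query at $x$ returns an independent sign with mean $\theta(x)$. Consider two priors supported on $\|\theta\|_\infty\le\Delta\le1$, with equal joint moments of all degrees below $q$. If $M\Delta^2\le q/(4e)$, the two laws of the transcript are within $2^{1-q}$ in total variation.

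*Proof.* Pad to exactly $M$ queries $x_t$, with answers $\xi_t$. Relative to $\theta=0$, the likelihood ratio is
$$\prod_{t\le M}(1+\xi_t\theta(x_t))=\sum_jH_{j,M},$$
where $H_{j,t}$ is the part of degree $j$ in $\theta$ of the product of the first $t$ factors.

We have $H_{j,t}=H_{j,t-1}+\xi_t\theta(x_t)H_{j-1,t-1}$, and the two terms are orthogonal under $\theta=0$. By induction,
$$E_0H_{j,M}^2\le\binom Mj\Delta^{2j}\le(eM\Delta^2/j)^j\le4^{-j}\quad\text{for }j\ge q.$$
For each transcript, the terms with $j<q$ have the same mean under both priors. The total variation distance is therefore at most $\sum_{j\ge q}2^{-j}$. ∎

*Proof of Theorem 3.* Put $B=R(1)$. The first round alone shows that $B\ge1/2$. Let $L=2\ell$ and $n=\min\{\Gamma(k),T\}$, and set
$$\epsilon=\frac{\min\{\sqrt{n/T},\ k/B\}}{400L^5},\qquad\Delta=2L^2\epsilon,\qquad M=\lceil8\sqrt L\,B/\epsilon\rceil,\qquad m=\lceil LT/n\rceil.$$
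Then $\epsilon M\le9\sqrt L\,B$ and $m\le2LT/n$. It follows that
$$\Delta\le1,\qquad M\Delta^2\le\frac k{4e},\qquad m\Delta^2\le\frac L{4e}.\tag{10}$$

**Contexts.** Choose policies of total index at most $k$ that tell $n$ contexts apart, and make the context law uniform on these contexts. Their vectors of bits $1\{\pi_i(x)=a\}$ are distinct and have length at most $Kk$.

Let $\mathbb F$ be the field with $2^{2L-1}>n^2$ elements. A random $\mathbb F_2$-linear map into $\mathbb F$ is injective on these vectors with positive probability. Fix such a map, and let $\phi(x)$ be the image of the vector of $x$.

Let $Q$ be a uniformly random polynomial over $\mathbb F$ of degree below $k+L$. The values $Q(\phi(x))$ are uniform and $(k+L)$-wise independent.

**Rewards.** Append one bit to the $2L-1$ bits of $Q(\phi(x))$, and let $L+W(x)$ be the resulting number of ones. Under the *null*, the appended bit makes $W(x)$ odd. Under the *alternative*, it makes $W(x)$ even. Put
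$$\theta(x)=\epsilon\,(1-2W(x)^2)\in[-\Delta,\Delta].$$
Action 1 pays $1/2$. Action 2 is Bernoulli with mean $(1+\theta(x))/2$. All other actions pay zero.

Under the null, $\theta\le-\epsilon$, so the constant policy 1 is optimal. Under the alternative, it is optimal to play 2 exactly when $W(x)=0$. For each $x$ this has probability
$$2\binom{2L}L4^{-L}\ge L^{-1/2}.$$

Computing $\phi$ takes $O(kL)$ gates, and evaluating $Q$ by Horner's rule takes $O((k+L)L^2)$ gates. By Assumption 2, the optimal policy under the alternative lies in $\Pi_{k^+}$, where $k^+=\lceil Ck\ell^3\rceil$.

**Indistinguishability.** For every polynomial $p$ of degree below $2L$,
$$\sum_j(-1)^j\binom{2L}jp(j)=0.$$
Hence $\theta(x)$ has the same moments of degree below $L$ under the null and the alternative.

Let $F$ be the event that action 2 is played at least $M$ times. We pass from the null to the alternative in three steps.

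1. Replace the null values $\theta(x)$ by independent values with the same marginal. The event $F$ is determined by the algorithm stopped at its $M$-th play of action 2, with the contexts viewed as internal randomness. By (10) and Lemma 6 with $q=k+L$, its probability changes by at most $2^{1-L}$.
2. Replace the null marginal by the alternative marginal. By (2), some context appears more than $m$ times with probability at most $n2^{-L}$. Otherwise, the interaction can be generated from $m$ pre-drawn rewards of action 2 per context. These lists are independent across contexts. By (10) and Lemma 6 with $q=L$, the law of each list changes by at most $2^{1-L}$.
3. Replace the independent alternative values by the polynomial ones, as in step 1.

Writing $P_0$ and $P_1$ for the null and alternative mixtures, we obtain
$$|P_0(F)-P_1(F)|\le(4+3n)2^{-L}\le2^{-\ell}\le\frac1{4\sqrt L}.$$

**Regret.** Under the null, each play of action 2 costs at least $\epsilon/2$. Thus
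$$P_0(F)\le\frac{2B}{\epsilon M}\le\frac1{4\sqrt L},$$
and so $P_1(F)\le1/(2\sqrt L)$.

Under the alternative, the expected number of rounds with $W(X_t)=0$ is at least $T/\sqrt L$. Each such round costs at least $\epsilon/2$ unless action 2 is played. Therefore
$$R(k^+)\ge\frac\epsilon2\Big(\frac T{\sqrt L}-M-TP_1(F)\Big)\ge\frac{\epsilon T}{4\sqrt L}-5\sqrt L\,B.$$
Since the classes are nested, $B\le R(k^+)$. Hence $R(k^+)\ge\epsilon T/(24L)$, which is the claimed bound. ∎
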